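\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[authoryear]{natbib}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\C{\mathbb C}
\def\M{\mathcal M}
\def\m{\mathfrak m}
\def\one{\mathbf 1}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{Counting change-points that are too frequent to be located in highly dependent time-series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is assembled from independent pieces of bounded mean length, each produced by one of $r$ unknown stationary ergodic sources. Its change-points have positive density and in general cannot be located. It is shown that their number can nevertheless be estimated with vanishing relative error, given only $r$. The pieces have geometric lengths, and the sources take turns according to a Markov chain that satisfies a spectral condition. Independent choices of the source always satisfy it. The condition is sharp: for almost every switching mechanism that violates it, there are distinct sources whose concatenation is exactly a sequence of fair coin tosses. It is also shown that $r$ cannot be omitted, but that no input is needed if every piece draws a new source from an unknown non-atomic prior.
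\end{abstract}

\section{Introduction}
Suppose that $r$ sources take turns in producing a sequence $X_1,\dots,X_n$, as speakers do in a conversation. An index at which one source gives way to another is a \emph{change-point}. If the sources are only known to be stationary ergodic, counting the change-points is delicate, because a single source can imitate a conversation between several. \citet{KR13} showed that the count can be recovered when $r$ is given, together with a number $\lambda>0$ such that all segments have length at least $\lambda n$. Their method clusters candidate segments by their empirical distributions. It relies on each segment being long enough to reveal its source.

A longer conversation, however, usually has more turns rather than longer ones. We therefore ask: \emph{does knowing $r$ still make it possible to count the change-points when the segments do not grow at all?} In this regime the individual changes cannot in general be found, even if the sources are two known biased coins. One can only hope for an estimate $\hat\kappa_n$ of their number $\kappa_n$ with $\hat\kappa_n/\kappa_n\to1$. Even this looks doubtful. The observed sequence is itself stationary ergodic, and the sources may contain switching of their own on the same time scale as the true changes.

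\textbf{Main Results.}
We answer the question for the following switching mechanism. After each observation the sequence is cut with an unknown probability $p$. At a cut, the next source is chosen according to an unknown stochastic matrix $Q$ and starts a fresh sample. The answer is governed by the position of the eigenvalues of
\[
P=(1-p)I+pQ
\]
relative to the circle of radius $1-p$ around the origin.

If each eigenvalue lies outside this circle or equals $1-p$, then one algorithm, given only $r$, achieves $\hat\kappa_n/\kappa_n\to1$ almost surely for all distinct stationary ergodic sources (Theorem~\ref{thm:main}). This includes sources chosen independently at each cut, for every $p$.

For almost every other pair $(p,Q)$ the changes can be hidden perfectly: there are sources with different means for which the observations are independent fair coin tosses. The count then cannot be estimated within any constant factor (Theorem~\ref{thm:hide} and Proposition~\ref{prop:generic}). For two sources and $p<2/3$, the countable case is exactly $Q_{12}+Q_{21}\le1$.

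The number $r$ is needed, even when $p$ is known and the sources are chosen independently (Theorem~\ref{thm:r}). On the other hand, if each piece draws a new source from an unknown non-atomic prior, the change-points can be counted from the data alone (Theorem~\ref{thm:prior}).

\textbf{Related Work.}
The change-point methods for stationary ergodic sources in \citet{KR12,KR13,KR16} require segments of length linear in $n$; see \citet{R19} for a survey. Their use of side information is motivated by the impossibility of deciding whether two ergodic samples have the same distribution \citep{R10}. More recently, \citet{BLM26} have estimated the number of well-separated change-points in regenerating Markov chains.

Geometric piece lengths with independently redrawn parameters form the change-point model of \citet{Y84}; see also \citet{BH92}. There the observations within a piece follow a parametric law. With arbitrary i.i.d.\ sources, our model is a nonparametric hidden Markov model. Building on \citet{AMR09} and \citet{GCR16}, \citet{AHL16} proved that such a model is identified by $2r+1$ consecutive observations if its transition matrix is ergodic and invertible and its emission laws are distinct. This is the closest predecessor of Theorem~\ref{thm:main}. Its proof uses the conditional independence of the observations given the hidden states, which fails here. Identifiability is also known for switching autoregressions of finite order, under conditions such as Gaussian transitions with analytic moments \citep{BWL24,BMMWL26}. Those models carry their state across a change, whereas ours restarts. Our sources, in turn, need not have finite memory, densities or any mixing property.

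Several tools are borrowed. We use Boolean cumulants \citep{SW97}. Recovering a hidden chain from operators determined by the observations is the idea behind spectral learning \citep{HKZ12}. Selecting pure components by maximising a volume is familiar from spectral unmixing \citep{W99}. Category arguments against consistent tests appear in \citet{DP94}. Finally, \citet{RC21} study structured processes that resemble white noise to second order; Theorem~\ref{thm:hide} requires agreement of all finite-dimensional distributions.

\textbf{Organization.}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:problem} defines the model. Section~\ref{sec:main} contains the algorithm, the results and an informal explanation. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
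Observations take values in $[0,1]$. Real-valued data are covered by applying a homeomorphism from $\R$ onto $(0,1)$. A \emph{source} is a shift-invariant probability measure on $\Omega:=[0,1]^{\N}$. The set of sources is compact in the weak topology.

A \emph{word} is a nonempty finite sequence $w=(w_1,\dots,w_m)$ of nonnegative integers, and $|w|:=m$. For a source $\rho$ and a sample $X_{1..n}$ put
\[
\rho(w):=\mathbb E_\rho\prod_{i=1}^{m}X_i^{w_i},\qquad
\nu_n(w):=\frac1n\sum_{t=0}^{n-m}\prod_{i=1}^mX_{t+i}^{w_i},
\]
with $0^0:=1$ and empty sums equal to $0$. Enumerate the words as $w^1,w^2,\dots$ so that $|w^i|\le i$. For bounded real functions of words let
\[
\langle f,g\rangle:=\sum_{i\ge1}2^{-i}f(w^i)g(w^i),\qquad \|f\|:=\langle f,f\rangle^{1/2}.
\]
Then $\|\rho-\rho'\|$ is a Hilbertian version of the distributional distance, and it metrises weak convergence. A finite signed measure on $\Omega$ is determined by its values on words.

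We use the ergodic decomposition in the following form \citep{G88}. There is a measurable shift-invariant map $\omega\mapsto\sigma(\omega)$ into the ergodic sources which, under every source, is a version of the conditional law given the invariant sets. Distinct ergodic sources are mutually singular. An invariant measure dominated by a finite mixture of them is a nonnegative combination of them.

\begin{defn}[Damped Boolean cumulants]
For a source $\rho$ and $s\in[0,1]$ let
\[
\beta_{s,\rho}(w):=s^{|w|-1}\sum_{w=u_1\cdots u_\ell}(-1)^{\ell-1}\rho(u_1)\cdots\rho(u_\ell),
\]
where the sum is over all ways of writing $w$ as a concatenation of words.
\end{defn}
We regard $\beta_{s,\rho}$ as a point of the compact space $\prod_w[-2^{|w|},2^{|w|}]$. Induction on $|w|$ shows that $\rho\mapsto\beta_{s,\rho}$ is injective for each $s>0$.

\section{Problem Formulation}\label{sec:problem}
Let $r\ge2$ and let $\rho_1,\dots,\rho_r$ be distinct ergodic sources. Let $p\in(0,1)$, and let $Q$ be an irreducible stochastic $r\times r$ matrix with stationary distribution $\pi$. The data are generated as follows.
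\begin{enumerate}
\item Between any two consecutive indices a cut is placed, independently, with probability $p$. The cuts divide $\N$ into \emph{pieces}.
\item Independently of the cuts, successive pieces are labelled by a Markov chain with transition matrix $Q$ and initial distribution $\pi$.
\item Given the cuts and labels, the pieces are filled independently. A piece with label $j$ receives an initial part of a sample from $\rho_j$.
\end{enumerate}
Only the resulting sequence $X_1,X_2,\dots$ is observed. Write $s:=1-p$, and let $S_t$ be the label at time $t$. Then $(S_t)$ is a stationary Markov chain with transition matrix $P=sI+pQ$. The number of change-points is
\[
\kappa_n:=\#\{t<n:S_t\ne S_{t+1}\},
\]
and almost surely
\begin{equation}\label{eq:rate}
\frac{\kappa_n}{n}\to 1-\sum_j\pi_jP_{jj}=p\Big(1-\sum_j\pi_jQ_{jj}\Big)>0.
\end{equation}
A cut between two pieces with the same label is not counted. If $Q$ has zero diagonal there are no such cuts, and neighbouring pieces have different sources, as in \citet{KR13}.

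An estimator $\hat\kappa_n=\hat\kappa_n(X_{1..n})$ is \emph{consistent} if $\hat\kappa_n/\kappa_n\to1$ almost surely, and \emph{weakly consistent} if this holds in probability.

\begin{defn}[Persistent and evasive switching]
The switching is \emph{persistent} if every eigenvalue $\theta$ of $P$ satisfies
\[
|\theta|>s\quad\text{or}\quad\theta=s.
\]
It is \emph{evasive} if the subspace
\[
V:=\{v\in\R^r:s^{-k}P^kv\to0\}
\]
contains a vector whose coordinates are pairwise distinct.
\end{defn}
The space $V$ consists of the real vectors in the sum of the generalised eigenspaces with $|\theta|<s$. If $\theta=s+p\mu$, where $\mu$ is an eigenvalue of $Q$, then
\begin{equation}\label{eq:disc}
|\theta|^2-s^2=p\,\big(2s\operatorname{Re}\mu+p|\mu|^2\big).
\end{equation}
Hence the switching is persistent for every $p$ if all eigenvalues of $Q$ have nonnegative real part. This is so for \emph{independent labels}, $Q=\one\pi^\top$. By Gershgorin's theorem it is also so when $Q_{jj}\ge1/2$ for all $j$.

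The algorithm searches a larger, compact family.
\begin{defn}[Model]
A \emph{model} with $r$ labels is a tuple $\m=(s,P,\pi,\rho_1,\dots,\rho_r)$. Here $s\in[0,1]$, $P$ is a stochastic matrix with $P_{jj}\ge s$ for all $j$, $\pi$ is a stationary distribution of $P$, and the $\rho_j$ are sources, not necessarily ergodic or distinct.
\end{defn}
A model defines a stationary Markov chain $(S_t,\omega_t)$ on $\{1,\dots,r\}\times\Omega$ with marginal $\bar\rho(j,d\omega):=\pi_j\rho_j(d\omega)$. From $(j,\omega)$, with probability $s$ the chain keeps $j$ and shifts $\omega$. With probability $(P-sI)_{ji}$ it moves to label $i$ and draws a new path from $\rho_i$. Let $X_t$ be the first coordinate of $\omega_t$. The law $G_\m$ of $(X_t)$ is the \emph{output} of $\m$. For the true parameters this is the process described above. Persistence of a model is defined by the same condition on $(s,P)$.

\section{Main Results}\label{sec:main}
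Let $\M$ be the set of pairs $(\m,\gamma)$, where $\m$ is a model with $r$ labels, $\gamma\in[0,1]$, and
\begin{equation}\label{eq:gamma}
|\theta|-s\ge\gamma|\theta-s|\qquad\text{for all }\theta\in\spec P.
\end{equation}
This set is compact, since eigenvalues depend continuously on the matrix. A model is persistent if and only if \eqref{eq:gamma} holds for some $\gamma>0$. Define the score
\[
\Psi(\m,\gamma):=\gamma\,s\,\det\big(\langle\pi_i\rho_i,\pi_j\rho_j\rangle\big)_{i,j=1..r}.
\]
Both $\Psi$ and $\m\mapsto G_\m$ are continuous, the latter by \eqref{eq:output} below. We may therefore fix finite sets $\M_n\subset\M$ such that every $(\m,\gamma)\in\M$ has some $(\m',\gamma')\in\M_n$ with
\begin{equation}\label{eq:net}
\|G_\m-G_{\m'}\|+|\Psi(\m,\gamma)-\Psi(\m',\gamma')|\le1/n.
\end{equation}

\begin{algorithm}[h]
\caption{Maximum-volume change-point counter}\label{alg:main}
\begin{algorithmic}
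\STATE \textbf{input:} $X_{1..n}$, the number $r$ of sources
\STATE \textbf{1. Keep the models that fit the data:}
\[
\mathcal C_n\gets\{(\m,\gamma)\in\M_n:\|G_\m-\nu_n\|\le n^{-1/8}\}
\]
\STATE \textbf{2.} If $\mathcal C_n$ is empty, return $0$. Otherwise choose a maximiser of $\Psi$ in $\mathcal C_n$, and let $\hat P,\hat\pi$ be its transition matrix and stationary distribution.
\STATE \textbf{return:} $\hat\kappa_n:=n\big(1-\sum_j\hat\pi_j\hat P_{jj}\big)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
If the switching is persistent, Algorithm~\ref{alg:main} is consistent for all distinct stationary ergodic sources $\rho_1,\dots,\rho_r$. Moreover, almost surely every limit point of the selected models has, after relabelling, the true matrix $P$ and the true joint law of $(S_t,X_t)_{t\ge1}$.
\end{thm}

The next two statements show that the spectral condition is sharp.

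\begin{thm}\label{thm:hide}
Let $(p,Q)$ be evasive. For every $p'\in(0,p]$ there are $r$ binary stationary ergodic sources, with pairwise distinct means, for which the switching $(p',Q)$ produces independent fair coin tosses. The sources can be taken exponentially $\psi$-mixing.

Consequently, for any $p'<p$, no estimator is weakly consistent for all sources under both $(p,Q)$ and $(p',Q)$. If $C>1$ and $p'<p/C^2$, no estimator satisfies even $\Pr(C^{-1}\le\hat\kappa_n/\kappa_n\le C)\to1$ for all sources under both.
\end{thm}

\begin{prop}\label{prop:generic}
Lebesgue-almost every pair $(p,Q)$ is persistent or evasive. Among stochastic matrices with zero diagonal, almost every $Q$ gives evasive switching for all $p<2/(r+1)$.
\end{prop}

The last two results concern the role of $r$.

\begin{thm}\label{thm:r}
Fix $p\in(0,1)$ and $r\ge2$. No estimator is weakly consistent for all binary sequences generated with cut probability $p$, independent labels, and either $r$ or $r+1$ distinct ergodic sources.
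\end{thm}

\begin{thm}\label{thm:prior}
Suppose that each piece draws its source independently from an unknown prior on the ergodic sources, and that the prior is not a point mass. There is an estimator, depending on the data alone, with $\hat p_n\to p$ almost surely. If the prior has no atoms, then $n\hat p_n/\kappa_n\to1$ almost surely.
\end{thm}

Here is an informal explanation of the threshold. If $m_j$ is the mean of $\rho_j$, then
\[
\Cov(X_1,X_{1+k})=\sum_{i,j}\pi_im_i\big((P^k)_{ij}-\pi_j\big)m_j
+s^k\sum_j\pi_j\Cov_{\rho_j}(X_1,X_{1+k}).
\]
The memory of a source survives $k$ steps only if no cut occurs, which accounts for the factor $s^k$. A term $\theta^k$ with $|\theta|>s$ must therefore come from the switching. A term with $|\theta|<s$ can be cancelled by suitable correlations inside the sources. Imitating a term with $\theta=s$ would take source covariances with a nonzero Ces\`aro limit, and ergodicity excludes this. Independent labels lie at precisely this critical point.

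The proof carries out the same separation for operators, which handles moments of all orders at once. One difficulty remains: ergodicity is not a closed condition, so the search has to admit mixtures of sources. Mixing the sources reduces the volume they span, and the score $\Psi$ therefore rejects such mixtures.

\textbf{Remark 1 (Computational Complexity).}
Algorithm~\ref{alg:main} is an exhaustive search over a finite set that does not depend on the data. We make no claim that it is efficient.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
We associate with a model the complex Hilbert space $H:=\bigoplus_jL^2(\rho_j)$. The functions that depend only on the label form a copy of $\C^r$ in $H$. Let $E$ be the orthogonal projection onto it, so that $(Eh)_j=\int h_j\,d\rho_j$. Let $U$ be composition with the shift; it is an isometry and $UE=EU=E$. Let $F_a$ be multiplication by the $a$th power of the first coordinate. The transition operator of $(S_t,\omega_t)$ is
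\begin{equation}\label{eq:T}
T=sU+(P-sI)E=PE+s(U-E).
\end{equation}
With $\varphi(A):=\pi^\top EA\one=\int A\one\,d\bar\rho$ we have
\begin{equation}\label{eq:moments}
G_\m(w)=\varphi(F_{w_1}TF_{w_2}\cdots TF_{w_m}).
\end{equation}
Put $K(w):=\diag(\beta_{s,\rho_j}(w))_{j=1..r}$. Expanding the factors $U-E$ gives
\begin{equation}\label{eq:K}
s^{m-1}EF_{w_1}(U-E)F_{w_2}\cdots(U-E)F_{w_m}E=K(w)E.
\end{equation}
Substituting the second form of \eqref{eq:T} into \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:output}
G_\m(w)=\sum_{w=u_1\cdots u_\ell}\pi^\top K(u_1)PK(u_2)\cdots PK(u_\ell)\one.
\end{equation}
Indicators of labels commute with $U$, $E$ and $F_a$, so they can be inserted into this computation. It follows that $(\pi,P,K)$ determines the joint law of $(S_t,X_t)_{t\ge1}$. We call two models \emph{equivalent} if their triples $(\pi,P,K)$ agree after relabelling.

\begin{lem}\label{lem:rate}
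Let $\m$ be a model in which $s<1$ and $P$ is irreducible with positive diagonal. Then $G_\m$ is ergodic, and under it $\|\nu_n-G_\m\|=O(n^{-1/6})$ almost surely.
\end{lem}
\begin{proof}
By \eqref{eq:T}, $T^k=P^kE+s^k(U^k-E)$ for $k\ge1$. Since $P$ is primitive, there are $C$ and $\alpha<1$ such that
\[
\sup\Big|T^kh-\int h\,d\bar\rho\Big|\le C\alpha^k\sup|h|
\]
for all bounded $h$. Thus the chain is mixing and its output is ergodic.

The same bound shows that the variance of $\nu_n(w)$ is $O(|w|/n)$, uniformly in $w$. Its bias is at most $\min(1,|w|/n)$. As $|w^i|\le i$, we get $\mathbb E\|\nu_n-G_\m\|^2=O(1/n)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|\nu_{k^2}-G_\m\|\le k^{-1/3}$ for all large $k$. Finally, $|\nu_n(w)-\nu_{k^2}(w)|\le2/k$ for all $w$ when $k^2\le n<(k+1)^2$.
\end{proof}

The next lemma is the main step. It compares two models with the same output.

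\begin{lem}\label{lem:compare}
Let $\m=(s,P,\pi,(\rho_j))$ and $\m'=(s',P',\pi',(\rho'_j))$ be models with $r$ labels and the same output. Assume that $s'>0$, that $\m'$ is persistent, and that $\pi'_1\rho'_1,\dots,\pi'_r\rho'_r$ are linearly independent. Assume also that either $s<s'$, or $s=s'$ and all $\rho_j$ are ergodic. Then:
\begin{enumerate}
\item[(i)] all $\pi_j$ are positive, and there are distinct ergodic sources $\sigma_1,\dots,\sigma_r$ with
\[
\sum_i\pi'_i\rho'_i=\sum_j\pi_j\sigma_j,\qquad\beta_{s',\sigma_j}=\beta_{s,\rho_j}\quad(j=1..r);
\]
\item[(ii)] $\spec P\subseteq\{s'\}\cup\spec P'$, and $P_{jj}\ge s'$ for all $j$;
\item[(iii)] if all $\rho'_i$ are ergodic, the two models are equivalent.
\end{enumerate}
\end{lem}
\begin{proof}
We write $H',T',\varphi',\bar\rho'$ for the objects associated with $\m'$, and use the symbols $U,E,F_a$ in both spaces.

\textbf{1. A common sequence of polynomials.}
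Let $\Lambda:=\{s'\}\cup\spec P'$. Every element of $\Lambda$ other than $s'$ has modulus greater than $s'$. Define
\[
g(z):=\prod_{\zeta\in\spec P\setminus\Lambda}(z-\zeta)^r,\qquad
q_k(z):=1-\prod_{\theta\in\Lambda}\left[1-\frac{g(z)}{g(\theta)}\Big(\frac{z+\theta}{2\theta}\Big)^k\right]^r.
\]
The polynomial $q_k$ is divisible by $g$, and $q_k-1$ is divisible by $(z-\theta)^r$ for each $\theta\in\Lambda$. Therefore
\[
q_k(s')=1,\qquad q_k(P')=I,\qquad q_k(P)=\Pi,
\]
where $\Pi$ is the spectral projection of $P$ for its eigenvalues in $\Lambda$.

Let $J$ be the orthogonal projection of $H'$ onto the $U$-invariant functions. The decomposition
\[
H'=\C^r\oplus(\ran J\ominus\C^r)\oplus\ker J
\]
is preserved by $T'$, which acts on the three summands as $P'$, $s'I$ and $s'U$. Thus $q_k(T')$ is the identity on the first two.

On the third, the contractions $((s'U+\theta)/(2\theta))^k$ tend strongly to $0$ for each $\theta\in\Lambda$. Indeed, for $\theta\ne s'$ their norms are at most $((s'+|\theta|)/(2|\theta|))^k$. For $\theta=s'$, recall that $\ker J$ is the closure of $\ran(I-U)$, and note that
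\[
\Big\|\Big(\frac{I+U}2\Big)^k(I-U)\Big\|\le2^{1-k}\max_i\binom ki\to0.
\]
Hence the operators $q_k(T')$ are uniformly bounded and converge strongly to $J$.

On $H=\C^r\oplus\ker E$, the operator $T$ acts as $P\oplus sU$. If $s<s'$, the norm estimate just used applies on $\ker E$ to every $\theta\in\Lambda$. If $s=s'$, the sources $\rho_j$ are ergodic, so $\ker E$ is the closure of $\ran(I-U)$ and the preceding argument applies unchanged. In both cases the operators $q_k(T)$ are uniformly bounded and converge strongly to $D:=\Pi E$.

Since $F_0=I$ and $F_aF_b=F_{a+b}$, every product of the operators $F_a$ and $T$ has the form appearing in \eqref{eq:moments}. The outputs agree, so $\varphi$ and $\varphi'$ agree on corresponding products. We may substitute $q_k(T)$ and $q_k(T')$ for any further variable and pass to the limit. This gives
\begin{equation}\label{eq:transfer}
\varphi\big(\Phi(T,D,F_0,F_1,\dots)\big)=\varphi'\big(\Phi(T',J,F_0,F_1,\dots)\big)
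\end{equation}
for every noncommutative polynomial $\Phi$.

\textbf{2. Recovering the ergodic components.}
For a word $w$ of length $m$ let
\[
N(w):=DF_{w_1}\,T(I-D)\,F_{w_2}\cdots T(I-D)\,F_{w_m}D,
\]
and define $N'(w)$ in the same way from $T'$ and $J$. We have $T'(I-J)=s'(U-J)$. By the ergodic decomposition, for every word $u$ of length $i$,
\[
JF_{u_1}UF_{u_2}\cdots UF_{u_i}J=\sigma(u)J.
\]
Here $\sigma(u)$ stands for multiplication by the invariant function $\omega\mapsto\sigma(\omega)(u)$. Expanding as in \eqref{eq:K}, we get
\[
N'(w)=\beta_{s',\sigma}(w)J.
\]

Let $W$ be the law of the random point $\beta_{s',\sigma(\omega)}$ when $\omega$ has law $\sum_i\pi'_i\rho'_i$. The support of $W$ has at least $r$ points. Otherwise, by injectivity of $\beta_{s',\cdot}$, this mixture would have fewer than $r$ ergodic components, and their span would contain the $r$ independent measures $\pi'_i\rho'_i$.

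Let $f$ be a real polynomial in finitely many coordinates $\beta(w)$. Fix an order of the variables in each monomial. Define $f(N)$ by substituting $N(w)$ for $\beta(w)$ and $D$ for the constant $1$, and define $f(N')$ likewise with $J$. Then $f(N')=f(\beta_{s',\sigma})J$, so \eqref{eq:transfer} yields
\begin{equation}\label{eq:gram}
\varphi\big(f(N)h(N)\big)=\int fh\,dW
\end{equation}
for any two such polynomials.

Choose distinct points $y_1,\dots,y_r$ in the support of $W$ and polynomials $f_i$ with $f_i(y_j)=\delta_{ij}$. The Gram matrix $(\int f_if_j\,dW)$ is nonsingular. On the other hand, all the vectors $f_j(N)\one$ lie in $\ran\Pi$, so by \eqref{eq:gram} its rank is at most that of $\Pi$. We conclude that $\Pi=I$. In particular $\spec P\subseteq\Lambda$ and $D=E$.

Now \eqref{eq:K} gives $N(w)=K(w)E$, and \eqref{eq:gram} with $h=1$ becomes
\[
\int f\,dW=\sum_j\pi_jf(\beta_{s,\rho_j}).
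\]
By the Stone--Weierstrass theorem, $W=\sum_j\pi_j\delta_{\beta_{s,\rho_j}}$. As its support has at least $r$ points, the weights $\pi_j$ are positive and the points $\beta_{s,\rho_j}$ are distinct. Injectivity of $\beta_{s',\cdot}$ now gives (i).

\textbf{3. Recovering the transitions.}
Number the points so that $y_j=\beta_{s,\rho_j}$, and let $\chi_j$ be the indicator of $\{\sigma=\sigma_j\}$. All $\pi'_i$ are positive by linear independence, so $f_j(N')=\chi_jJ$ on $H'$. Applying \eqref{eq:transfer} to $f_i(N)Tf_j(N)$, we get
\begin{equation}\label{eq:trans}
\pi_iP_{ij}=\int\chi_i\,T'\chi_j\,d\bar\rho'
=s'\pi_i\delta_{ij}+\int\chi_i\,(P'-s'I)E\chi_j\,d\bar\rho'.
\end{equation}
The matrix $P'-s'I$ has nonnegative entries. Hence $P_{jj}\ge s'$, which completes (ii).

If the $\rho'_i$ are ergodic, then by (i) we can relabel them so that $\rho'_j=\sigma_j$. Then $\pi'=\pi$, the matrices $K(w)$ of the two models agree, and $\chi_j$ is the indicator of label $j$. The middle term of \eqref{eq:trans} is then $\pi_iP'_{ij}$. Thus $P'=P$, proving (iii).
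\end{proof}

\begin{lem}\label{lem:volume}
Let $\m$ be the true model in Theorem~\ref{thm:main}. If $(\m',\gamma)$ maximises $\Psi$ among the elements of $\M$ with output $G_\m$, then $\m'$ is equivalent to $\m$.
\end{lem}
\begin{proof}
The true model is persistent and has $s>0$. Its measures $\pi_j\rho_j$ are nonzero and mutually singular. Hence the maximum is positive. It follows that $s'>0$, that $\m'$ is persistent, and that the $\pi'_i\rho'_i$ are linearly independent.

If $s'<s$, apply Lemma~\ref{lem:compare} with the two models interchanged. The true sources are ergodic, so (iii) gives the claim.

If $s'\ge s$, apply the lemma as stated, and put
\[
\m'':=(s',P,\pi,\sigma_1,\dots,\sigma_r).
\]
By (ii), this is a model and $(\m'',\gamma)\in\M$. By (i) and \eqref{eq:output}, its output is $G_\m$. Also by (i),
\[
\pi'_i\rho'_i=\sum_jA_{ij}\,\pi_j\sigma_j,\qquad A_{ij}\ge0,\quad\sum_iA_{ij}=1.
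\]
Therefore $\Psi(\m',\gamma)=(\det A)^2\,\Psi(\m'',\gamma)$, and maximality forces $|\det A|\ge1$. The columns of $A$ are probability vectors. By Hadamard's inequality each has Euclidean norm $1$, so $A$ is a permutation matrix. Thus the $\rho'_i$ are ergodic, and (iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi^*$ be the maximum of $\Psi$ over the compact set of elements of $\M$ with output $G_\m$. By Lemma~\ref{lem:rate} and \eqref{eq:net}, almost surely for all large $n$ the set $\mathcal C_n$ contains an element with score at least $\Psi^*-1/n$. Moreover, the outputs of the elements of $\mathcal C_n$ converge uniformly to $G_\m$. Every limit point of the selected pairs thus has output $G_\m$ and score $\Psi^*$. By Lemma~\ref{lem:volume}, its model is equivalent to $\m$.

The quantity $1-\sum_j\pi_jP_{jj}$ is continuous on $\M$ and unchanged by relabelling. By compactness, $\hat\kappa_n/n$ converges to its true value, and \eqref{eq:rate} completes the proof.
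\end{proof}

\subsection{Proof of Theorem~\ref{thm:hide} and Proposition~\ref{prop:generic}}
\begin{proof}[Proof of Theorem~\ref{thm:hide}]
By \eqref{eq:disc}, decreasing $p$ can only enlarge $V$. It therefore suffices to construct the sources for $p'=p$. In this proof the two symbols are written as $\pm1$, and $w,w'$ denote strings of symbols.

The space $V$ is $P$-invariant, and the restriction $R$ of $P/s$ to $V$ has spectral radius less than $1$. Choose a norm $\|\cdot\|_V$ and $\tau<1$ such that $\|Rb\|_V\le\tau\|b\|_V$ and $\max_j|b_j|\le\|b\|_V$ for all $b\in V$. Take $v\in V$ with distinct coordinates, scaled so that $\|v\|_V=\eta:=(1-\tau)/4$.

\textbf{1. The sources.}
Fix a label $j$. For $x=\pm1$ define a linear map of $\R\times V$ by
\[
L_x(a,b):=(a,Rb)+x\,\big(a-(Rb)_j\big)\,(v_j,v).
\]
For a string $w$ of length $n$ let $L_w:=L_{w_1}\cdots L_{w_n}$, and let $f_j(w)$ be the first coordinate of $L_w(1,0)$. We set
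\begin{equation}\label{eq:source}
\rho_j(X_{1..n}=w):=2^{-n}f_j(w).
\end{equation}

If $a>0$ and $\|b\|_V\le a$, then $(a',b'):=L_x(a,b)$ satisfies
\[
a'\ge(1-2\eta)a=(\tau+2\eta)a\ge\|b'\|_V.
\]
So $L_x$ preserves the cone $\{a>0,\ \|b\|_V\le a\}$, and $f_j>0$. The average $\bar L:=(L_1+L_{-1})/2$ sends $(a,b)$ to $(a,Rb)$. It fixes $(1,0)$ and preserves first coordinates. Summing \eqref{eq:source} over its last or its first symbol therefore gives the same formula for the remaining string. Hence $\rho_j$ is a stationary probability law. Its mean is $v_j$, because $f_j(x)=1+xv_j$.

To check mixing, write $L_{w'}(1,0)=f_j(w')\,(1,u)$ with $\|u\|_V\le1$. Let $\ell(b)$ be the first coordinate of $L_w(1,b)$. The function $\ell$ is affine and positive on the unit ball of $V$, and $\ell(0)=f_j(w)$. Thus $|\ell(b)-f_j(w)|\le\|b\|_Vf_j(w)$. The probability of seeing $w$, then any $k$ symbols, then $w'$ is
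\[
2^{-|w|-|w'|}f_j(w')\,\ell(R^ku).
\]
Its ratio to the product of the probabilities of $w$ and $w'$ is within $\tau^k$ of $1$. So $\rho_j$ is exponentially $\psi$-mixing, and in particular ergodic.

\textbf{2. The output.}
For a string $w$ of length $n\ge1$ let
\[
B_j(w):=2^n\Pr(X_{1..n}=w\mid S_1=j).
\]
Conditioning on the first cut gives
\[
B_j(w)=s^{n-1}f_j(w)+\sum_{m=1}^{n-1}s^{m-1}f_j(w_{1..m})\,\big((P-sI)B(w_{m+1..n})\big)_j.
\]
Define $Y_j(w)\in\R\times V$ by the same expression, with each $f_j(u)$ replaced by the vector $L_u(1,0)$ for label $j$. Its first coordinate is $B_j(w)$. Also $Y_j(x)=L_x(1,0)$, and
\begin{equation}\label{eq:Y}
Y_j(xw)=L_x\Big(sY_j(w)+\big((P-sI)B(w)\big)_j\,(1,0)\Big).
\end{equation}
Put $z(w):=\sum_{i=1}^nw_iP^{i-1}v\in V$. We claim that
\[
Y_j(w)=\big(1+z_j(w),\,z(w)\big)\qquad\text{for all }j.
\]
This is clear for $n=1$. Suppose it holds for $w$, and write $z=z(w)$. Then $B(w)=\one+z$, and the argument of $L_x$ in \eqref{eq:Y} is $(a,b)=(1+(Pz)_j,\,sz)$. Here $Rb=Pz$ and $a-(Rb)_j=1$. Consequently
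\[
Y_j(xw)=\big(1+(Pz+xv)_j,\;Pz+xv\big).
\]
Since $Pz+xv=z(xw)$, the claim follows by induction.

Every $z\in V$ satisfies $\pi^\top z=\lim_k\pi^\top P^kz=0$. Hence
\[
\Pr(X_{1..n}=w)=2^{-n}\pi^\top\big(\one+z(w)\big)=2^{-n}.
\]

\textbf{3. Consequences.}
With the sources constructed for $p$ and for $p'$, an estimator has the same distribution in both cases. By \eqref{eq:rate}, the two limits of $\kappa_n/n$ are in the ratio $p/p'$. Both impossibility statements follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $e_1,\dots,e_r$ be the coordinate vectors. For $i\ne j$, consider the condition that the rows
\begin{equation}\label{eq:rows}
(e_i-e_j)^\top Q^k,\qquad k=0..r-2,
\end{equation}
are linearly independent. Its failure is an algebraic condition on $Q$. The rows are independent when $Q$ is a cyclic permutation of all labels taking $i$ to $j$. Hence almost every stochastic matrix satisfies the condition for all $i\ne j$, and so does almost every stochastic matrix with zero diagonal. In both families almost every matrix is irreducible.

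Fix such a $Q$ and suppose that $V\ne\{0\}$. The rows \eqref{eq:rows} span the annihilator of $\one$. If $v_i=v_j$ for all $v\in V$, then by $Q$-invariance all vectors in $V$ are constant. This is impossible, since $\pi^\top v=0$ on $V$. So $V$ lies in none of the hyperplanes $\{v_i=v_j\}$, and hence not in their union. The switching is therefore evasive as soon as $P$ has an eigenvalue of modulus less than $s$.

By \eqref{eq:disc}, each nonzero eigenvalue $\mu$ of $Q$ gives $|\theta|=s$ for at most one value of $p$. Fubini's theorem yields the first assertion. If $Q$ has zero diagonal, its eigenvalues other than $1$ sum to $-1$, so one of them has $\operatorname{Re}\mu\le-1/(r-1)$. Since $|\mu|\le1$, the right side of \eqref{eq:disc} is negative for $p<2/(r+1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:r} and~\ref{thm:prior}}
\begin{proof}[Proof of Theorem~\ref{thm:r}]
We use the fact that the ergodic sources form a dense $G_\delta$ subset of the binary sources \citep{P61}. Fix $r-1$ Bernoulli sources with distinct means below $1/2$. Let $O$ be the open set of binary sources with mean above $1/2$. For $\rho\in O$, let $G^\rho$ be the output obtained by taking $\rho$ as the $r$th source, with independent uniform labels.

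If $\rho$ is ergodic, then $\kappa_n/n\to c_0:=p(1-1/r)$. Suppose instead that $\rho$ is the average of two distinct ergodic sources in $O$. Then $G^\rho$ is also generated by $r+1$ distinct ergodic sources with independent labels, the last two having probability $1/(2r)$ each. In that case $\kappa_n/n\to c_1:=c_0+p/(2r^2)$.

Assume that $\hat\kappa_n$ is weakly consistent in all these cases, and put
\[
h_n(\rho):=G^\rho\big(\hat\kappa_n/n>(c_0+c_1)/2\big).
\]
Each $h_n$ is continuous, being a polynomial in finitely many cylinder probabilities. The relatively closed sets
\[
Z_k:=\{\rho\in O:h_n(\rho)\le1/2\text{ for all }n\ge k\}
\]
cover the ergodic sources in $O$. By Baire's theorem, some $Z_k$ contains a nonempty convex open set of sources. This set contains two distinct ergodic sources, and hence their average $\rho$. But $h_n(\rho)\to1$ for this average, a contradiction.
\end{proof}

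\begin{proof}[Proof of Theorem~\ref{thm:prior}]
A model with one label is just a pair $(s,\rho)$. The data are the output of $(1-p,\rho)$, where $\rho$ is the mixture of the ergodic sources under the prior. As the prior is not a point mass, $\rho$ is not ergodic.

With one label, \eqref{eq:output} reads
\[
G(w)=\sum_{w=u_1\cdots u_\ell}\prod_i\beta_{s,\rho}(u_i).
\]
By induction on $|w|$, the output and $\beta_{s,\rho}$ determine each other. Let $s=1-p$, and suppose that $(s',\rho')$ has the same output with $s'<s$. Dividing $\beta_{s,\rho}(w)=\beta_{s',\rho'}(w)$ by $s^{|w|-1}$ gives $\beta_{1,\rho}=\beta_{s'/s,\rho'}$. The output of $(1,\rho)$ is $\rho$, so $\rho$ is also the output of $(s'/s,\rho')$. By Lemma~\ref{lem:rate} it is then ergodic, a contradiction.

Thus $p$ is the maximum of $1-s'$ over the one-label models with the true output. Run the two steps of Algorithm~\ref{alg:main} on the compact set of one-label models, with the score $1-s'$ in place of $\Psi$ and finite subsets chosen as in \eqref{eq:net}. Let $\hat p_n$ be the selected score. The first paragraph of the proof of Theorem~\ref{thm:main} shows that it converges almost surely to the maximum, which is $p$. If the prior has no atoms, then almost surely every cut is a change-point, so $\kappa_n/n\to p$.
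\end{proof}

\section{Examples}\label{sec:ex}
\textbf{Two sources.}
The second eigenvalue of $P$ is $\theta=s+p(1-Q_{12}-Q_{21})$, and its eigenvector has distinct coordinates. For $p<2/3$ we always have $\theta>-s$. The switching is then persistent if $Q_{12}+Q_{21}\le1$ and evasive otherwise. So the changes can be counted if each cut leads to the other source with probability $0.5$, and can be hidden if this probability is $0.51$.

For strict alternation the cancellation is easy to see at lag one. The sources \eqref{eq:source} have means $t$ and $-t$, and under both $\mathbb EX_1X_2=t^2p/s$. The output thus has $\mathbb EX_1X_2=s\cdot t^2p/s-pt^2=0$.

\textbf{Rotations.}
The experiments of \citet{KR13} use three sources driven by irrational rotations. They have the same one-dimensional marginal, and none is mixing. Theorem~\ref{thm:main} applies to them under independent labels, for any mean piece length greater than $1$. In those experiments the sources are visited in cyclic order. By \eqref{eq:disc}, that order is evasive for every $p<1/2$. With short pieces it admits no estimator that works for all sources and all $p$.

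\textbf{Hidden Markov models.}
If the sources are i.i.d., the output depends on $(p,Q)$ only through $P$. Every irreducible invertible $P$ with positive diagonal can be written as $sI+(1-s)Q$, with $s>0$ so small that the switching is persistent. For such matrices, Theorem~\ref{thm:main} contains the fact, due to \citet{AHL16}, that distinct emission laws suffice for identification. We use the whole law of the process for this, whereas they need only $2r+1$ consecutive observations.

\section{Discussion}\label{sec:disc}
Counting the changes between stationary ergodic sources does not require long segments, or the ability to locate any change. It does depend on how the sources take turns. The convention that neighbouring pieces have different sources is harmless when the pieces are long. When their mean length is bounded and $r$ is finite, it typically allows the changes to be hidden completely.

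Our dichotomy leaves out a null set of switching mechanisms. These have an eigenvalue on the critical circle other than $s$, or a nonzero space $V$ that fails to separate some pair of labels. The proofs also use the independence of the pieces and their common geometric length distribution. It would be interesting to know which other unknown length distributions permit counting.

The cuts make the observed sequence geometrically mixing, but this yields no rate for $\hat\kappa_n$ by our argument, because Lemma~\ref{lem:compare} is qualitative. When all eigenvalues lie strictly outside the critical circle, the switching and the sources are separated by a spectral gap. An efficient algorithm with an explicit rate may be possible in that case.

\end{document}
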